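# A Constant Number of Zero-One Labels Makes Message Passing Most Expressive

Claude

*Autonomous unpublished manuscript*

## Abstract

The labeling trick gives structural representations of node sets when it is paired with a node-most-expressive graph neural network (GNN), but no efficient network of that kind is known. An ordinary message-passing GNN reaches the same power when nodes carry unique identifiers, which take $\log n$ bits each. We prove that a constant number of bits is enough. There is an absolute constant $d$ such that every graph, with arbitrary node and edge features, has $d$ zero-one labelings after which the graph can be rebuilt from the output of the 1-dimensional Weisfeiler-Lehman test. The labels are found in expected polynomial time. Message passing with $d$ extra input bits therefore learns structural representations of all node sets in all graphs. It also follows that the number of labels from which message passing can compute unique identifiers is within a constant factor of the distinguishing number. Finally, subset pooling over $2^{O(n)}$ labelings gives a complete invariant, where pooling over ordered node tuples needs $2^{\Omega(n\log n)}$. This is optimal up to the constant in the exponent.

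## 1 Introduction

Link prediction, subgraph classification and hyperedge prediction all require a representation of a node set $S$ in a graph. Ideally it is *structural*: two sets get the same representation exactly when they are isomorphic (Srinivasan and Ribeiro, 2020). Zhang et al. (2021) and Wang, Li and Zhang (2025) showed that this is achieved by labeling the nodes of $S$ with one, labeling the rest with zero, and running a node-most-expressive (NME) GNN. An NME GNN solves graph isomorphism by itself. The networks used in practice are bounded by the 1-dimensional Weisfeiler-Lehman test (1-WL). How much labeling do these networks need to become most expressive?

The known answers grow with the number $n$ of nodes. Unique identifiers suffice (Murphy et al., 2019; Loukas, 2020), as do random features rich enough to be unique (Abboud et al., 2021; Sato et al., 2021). Labeling an ordered tuple of $l$ nodes gives a strict hierarchy (Zhou et al., 2023), which is complete only when $l=\Omega(n)$.

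A simple example suggests that this growth is necessary. Take a disjoint union of many triangles, labeled from a fixed alphabet. Two triangles must receive the same labels. If we replace them by a hexagon that repeats those labels twice, 1-WL notices nothing. The construction of Cai, Fürer and Immerman (1992) hides such twists from GNNs of any fixed order, and hard graphs can be nested inside one another to unbounded depth.

This paper shows that the alphabet need not grow. The example leaves one way out: the labeling procedure may promise never to label a hexagon periodically, so that a repeated pattern always stands for separate copies. We call labelings that keep this promise *resolving*. Our main result (Theorem 8) is that **every graph has a resolving labeling with $O(1)$ bits per node**. It has three consequences.

- The NME assumption can be removed from the labeling trick. A 1-WL-GNN suffices, with a constant number of extra zero-one labels that are equivariant in distribution (Theorem 9).
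- If $k$ labels can destroy the automorphisms of a graph, then $O(k)$ labels make 1-WL separate all of its nodes (Corollary 10). In particular, $O(1)$ labels do so for every asymmetric graph.
- Pooling over all choices of a constant number of node subsets gives an invariant, most expressive model. Its cost is $2^{O(n)}$, which is optimal for this kind of pooling (Theorem 16 and Proposition 17).

The proof has three parts. A spectral argument shows that a large color class can either be split by counting labels over large sets, or falls into small independent pieces. A sparse encoding lets the same bits serve all scales. An induction then handles repeated pieces with two further bits. Our constant is very large, so the results concern growth with $n$, and we report no experiments.

## 2 Preliminaries

### 2.1 Graphs and Structural Representations

A graph on $V=\{1,\dots,n\}$ is a tensor $\mathbf A$ with node features on the diagonal and edge features elsewhere. Edges may be directed. The *feature* of a pair is
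$$a(x,y)=(\mathbf A_{x,y},\ \mathbf A_{y,x},\ [x=y]),$$
so $a(x,y)$ determines $a(y,x)$. A *labeling* is a function $c$ on $V$. A labeling with values in $\{0,1\}^d$ is the same as $d$ zero-one labelings, or $d$ node subsets. Isomorphisms of labeled graphs preserve features and labels.

**Definition 1.** We write $(S,\mathbf A)\simeq(S',\mathbf A')$ if an isomorphism from $\mathbf A$ to $\mathbf A'$ maps $S$ onto $S'$. A function $\Gamma$ is a **structural representation** if $\Gamma(S,\mathbf A)=\Gamma(S',\mathbf A')\Leftrightarrow(S,\mathbf A)\simeq(S',\mathbf A')$.

Let $\mathbf A^{(S)}$ be $\mathbf A$ with the indicator of $S$ added to the node features. Then $(S,\mathbf A)\simeq(S',\mathbf A')$ if and only if $\mathbf A^{(S)}$ and $\mathbf A'^{(S')}$ are isomorphic.

### 2.2 The 1-WL Test

**Definition 2.** A partition $P$ of $U\subseteq V$ is **equitable** if, for all classes $C,C'$ and features $\sigma$, the number
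$$\deg(C,C',\sigma)=|\{y\in C':a(x,y)=\sigma\}|$$
is the same for all $x\in C$. We then call $(U,P)$ an **instance**. Its **parameters** are these numbers and the class sizes.

The *stable partition* of $(\mathbf A,c)$ is the coarsest equitable partition of $V$ on whose classes $c$ is constant. The 1-WL test computes it in polynomial time. We write $\mathrm{WL}(\mathbf A,c)$ for its parameters and labels, taken up to renaming the classes.

A *1-WL-GNN* is a message-passing network followed by pooling over all nodes. Its output is a function of $\mathrm{WL}(\mathbf A,c)$. On any finite collection of labeled graphs, some 1-WL-GNN makes this function injective (Xu et al., 2019; Morris et al., 2019; for edge features, Barceló et al., 2022).

### 2.3 Components of an Instance

**Definition 3.** In an instance, the **default** of two classes $C,C'$ is the feature taken by more than half of the pairs in $C\times C'$, if there is one. The **disparity graph** joins distinct nodes $x,y$ unless $a(x,y)$ is the default of their classes. Its connected components are the **components** of the instance.

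This adapts the disparity graph of Anastos, Kwan and Moore (2025) to general features. Features between different components depend only on the classes. Hence each component $Q$ gives an instance $(Q,P|_Q)$, by Lemma 18 in the appendix.

## 3 The Limitation of Labels from a Fixed Alphabet

Two simple facts determine the form that a positive result can take. All proofs are in the appendix.

**Proposition 4.** Suppose a labeling trick is deterministic and permutation equivariant, and uses only node labels from a fixed finite set. Then there are non-isomorphic $(S,\mathbf A)$ and $(S',\mathbf A')$ that no 1-WL-GNN with this trick distinguishes.

**Proposition 5.** For every $q$ there is a graph $\mathbf A$ with the following property. For every labeling $c$ with $q$ values, there is a labeled graph $(\mathbf A',c')$ such that $\mathbf A'$ is not isomorphic to $\mathbf A$ and $\mathrm{WL}(\mathbf A',c')=\mathrm{WL}(\mathbf A,c)$.

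By Proposition 4, the labels must involve a choice. By Proposition 5, the network must either rely on how they were chosen or be able to check them. Section 4 takes the first route, and Section 6 the second.

## 4 Resolving Labeling Trick

### 4.1 Definition of Resolving Labeling Trick

**Definition 6.** An instance is **anchored** if it has a class of size one. An instance $(U,P)$ is **resolved** if $|U|=1$, or if it has at least two components and $(Q,P|_Q)$ is anchored and resolved for every component $Q$. A labeled graph is anchored or resolved if its stable partition is. A labeling $c$ is **resolving** for $\mathbf A$ if $(\mathbf A,c)$ is resolved.

Given $S$ and $\mathbf A$, the *resolving labeling trick* adds a resolving labeling to $\mathbf A^{(S)}$. The set of resolving labelings is permutation equivariant. If we renumber the nodes uniformly at random before computing one, the labels are equivariant in distribution.

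### 4.2 How Resolving Labels Work

Take at least three disjoint triangles and label each with $1,2,3$. The components are the triangles, and each is anchored and resolved. Replacing two of them by a hexagon preserves the 1-WL output. However, the hexagon meets every class twice, so the new labeled graph is not resolved. In general, each 1-WL output has at most one resolved realization.

**Proposition 7.** Two resolved labeled graphs with the same value of $\mathrm{WL}$ are isomorphic. An isomorphism can be found, and a copy of the graph can be built from that value alone, in time polynomial in $n$. In a resolved labeled graph, the stable classes are the orbits of the automorphism group.

### 4.3 Expressivity of 1-WL-GNN with Resolving Labels

Unique identifiers are always resolving. Our main theorem replaces them by a fixed alphabet.

**Theorem 8.** There is an absolute constant $d$ such that every graph has a resolving labeling $c:V\to\{0,1\}^d$. A randomized algorithm finds one in expected polynomial time.

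The constant does not depend on the size, degrees, features or symmetry of the graph. From now on, resolving labelings take values in $\{0,1\}^d$.

**Theorem 9.** There is a map $\rho$ such that $\rho(\mathrm{WL}(\mathbf A^{(S)},c))$ is the same for all resolving labelings $c$ of $\mathbf A^{(S)}$, and is a structural representation of $(S,\mathbf A)$.

Moreover, fix $n$, a finite set of features, and a real-valued permutation invariant function $f$. Some 1-WL-GNN with an MLP readout outputs exactly $f(S,\mathbf A)$ on every such input with at most $n$ nodes, under every resolving labeling.

Theorem 8 also says when message passing can produce unique identifiers. The *distinguishing number* $D(\mathbf A)$ is the least number of label values that leave no nontrivial automorphism (Albertson and Collins, 1996). Let $D_{\mathrm{WL}}(\mathbf A)$ be the least number of label values that make every stable class a single node.

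**Corollary 10.** Every graph satisfies $D(\mathbf A)\le D_{\mathrm{WL}}(\mathbf A)\le 2^dD(\mathbf A)$.

Up to a constant factor, then, the only obstacle to separating nodes is true symmetry.

### 4.4 Complexity

Each target set needs one run of the labeling algorithm and one pass of the GNN, whose depth may grow with $n$. We do not claim that $\rho$ is efficient. Rebuilding a copy of the graph is easy, but giving all unlabeled copies the same representation would decide graph isomorphism. The same caveat applies to unique identifiers.

## 5 Constructing Resolving Labels

### 5.1 Splitting Classes by Counting

Fix an instance $(U,P)$. Let $A_\sigma$ be the zero-one matrix of the pairs in $U\times U$ with feature $\sigma$. Let $\Pi_C$ be the coordinate projection onto a class $C$. These matrices generate a real algebra $\mathcal A$, which contains the identity and is closed under transposition.

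Message passing can apply any matrix of $\mathcal A$ to a vector $c$ of labels. It therefore separates $u$ from $v$ whenever $\langle f,c\rangle\ne0$ for some $f\in\mathcal A(e_u-e_v)$. For random labels this is likely when $f$ has many nonzero entries.

**Definition 11.** Fix $\Delta$ and two classes $C,C'$, possibly equal. Two nodes $u,v$, both in $C$ or both in $C'$, are **near for $\{C,C'\}$** if every vector in $\Pi_C\mathcal A(e_u-e_v)$ and every vector in $\Pi_{C'}\mathcal A(e_u-e_v)$ has at most $\Delta$ nonzero entries. This defines a *near graph* on $C$ and one on $C'$. The pair $\{C,C'\}$ is a **$\Delta$-move** if both near graphs are disconnected.

**Proposition 12.** Let $\Delta\ge7$. Suppose an instance has no $\Delta$-move and all its classes have size at most $\Delta^{25}$. Then every class meets every component in at most $\Delta^{24}$ nodes.

### 5.2 Sharing Bits between Scales

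Put $\Delta_j=2^{40(25/24)^j}$, so that $\Delta_j^{24}=\Delta_{j-1}^{25}$. Proposition 12 reduces all classes to constant size in $O(\log\log n)$ stages. Fresh bits at each stage would give a growing alphabet. However, the moves do not depend on the labels, so all stages can be planned first and then served by the same bits.

**Proposition 13.** Let $\mathcal P_0,\dots,\mathcal P_J$ be partitions of $V$, each refining the next, where the classes of $\mathcal P_j$ have size at most $\Delta_j^{25}$. For each $j\ge1$ and $X\in\mathcal P_j$, suppose we are given at most $\Delta_j^{75}$ integer vectors, called *tests*. Each is supported in $X$ and has more than $\Delta_j$ nonzero entries.

Then there are $40000$ vectors in $\{0,1\}^V$ such that every test has nonzero inner product with at least one of them. They can be found in expected polynomial time.

### 5.3 Labeling Repeated Pieces

After the labels above are applied, the stable classes describe the graph in the following recursive sense.

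**Definition 14.** A labeled graph $(\mathbf A,\ell)$ is **separable** if every $U\subseteq V$ with $|U|\ge2$ has a partition into at least two parts and a function $g$ such that $a(x,y)=g(\ell(x),\ell(y))$ for all $x,y$ in different parts.

**Proposition 15.** If $(\mathbf A,\ell)$ is separable, then $(\ell,z)$ is resolving for some $z:V\to\mathbb Z_4$. Given a procedure that supplies the partitions, $z$ can be found in polynomial time.

## 6 Subset Pooling and Comparison with High-Order GNNs

The subset(1) labeling trick of Wang et al. (2025), which originates in ID-GNN (You et al., 2021), labels each node in turn and pools the results. With the whole node set as target, it computes the multiset
$$\mathrm{ID}(\mathbf A,c)=\{\!\{\mathrm{WL}(\mathbf A^{(\{v\})},c):v\in V\}\!\}.$$
This single extra label is enough to check the promise.

**Theorem 16.** Suppose $c$ is resolving for $\mathbf A$, and $(\mathbf A',c')$ is any labeled graph with $\mathrm{ID}(\mathbf A',c')=\mathrm{ID}(\mathbf A,c)$. Then the two labeled graphs are isomorphic. Consequently,
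$$\Gamma(S,\mathbf A)=\{\!\{\mathrm{ID}(\mathbf A^{(S)},c)\ :\ c\in(\{0,1\}^d)^V\}\!\}$$
is a structural representation.

This model uses only message passing, zero-one labels and subset pooling. It needs no labeling algorithm, and makes $n2^{dn}$ passes. Taking $|S|=1$ gives an NME GNN.

We index $k$-WL as Wang et al. (2025) do, so that it corresponds to $k$ pebbles and $\mathrm{ID}$ is bounded by 3-WL. Theorems 8 and 16 then say that every graph is identified by 3-WL once a constant number of suitable node subsets is marked. The next result shows that linearly many marked nodes and exponentially many passes cannot be avoided.

**Proposition 17.** There is $\gamma>0$ such that, for infinitely many $n$, two non-isomorphic $n$-node graphs have the following property. Let $\mathcal L$ be a family of labelings closed under node permutations, each constant outside at most $\gamma n$ nodes. For every $k\le\gamma n$, the two graphs have the same multiset of $k$-WL outputs over $\mathcal L$. Every permutation-closed family with at most $2^{\gamma n}$ members is of this kind.

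Pooling over ordered tuples therefore needs tuples longer than $\gamma n$, and hence $2^{\Omega(n\log n)}$ passes. Pooling over unordered subsets becomes complete at $2^{\Theta(n)}$ passes.

## 7 Resolving Labels for Posets and Hypergraphs

Theorem 8 allows arbitrary edge features. For a poset $S$, we add its order relation to $\mathbf A^{(S)}$ as an edge feature. For a hypergraph, we use its incidence graph with a feature that tells nodes from hyperedges, and we label both kinds of vertices. Both encodings preserve isomorphism and non-isomorphism. Theorems 9 and 16 therefore hold in these settings with the same $d$.

## 8 Related Work

The labeling trick generalizes SEAL (Zhang and Chen, 2018) and distance encoding (Li et al., 2020). Qian et al. (2022) and Zhou et al. (2023) study pooling over labeled tuples. Universality through unique identifiers or random features is due to Murphy et al. (2019), Loukas (2020), Dasoulas et al. (2020) and Abboud et al. (2021). Pellizzoni et al. (2024) relate the choice of individualization scheme to sample complexity, and Soeteman et al. (2026) study GNNs in the presence of identifiers. Our labels come from a fixed alphabet and need not make the nodes unique. Without added labels, completeness at a fixed order holds only on restricted classes, such as planar graphs (García et al., 2026).

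The closest combinatorial results concern colorings that break automorphisms. Seress (1996) and Dolfi (2000) show that boundedly many colors break large families of permutation groups. We borrow from them the idea of carrying several inequivalent colorings through an induction, which drives Proposition 15. Our problem differs in that an equitable partition need not come from any group.

Counting the nodes that distinguish a pair goes back to Babai (1981). Decomposing a graph after complementing between color classes is used by Goldberg (1983), who obtained a $2^{O(n)}$ isomorphism test, and by Kiefer, Schweitzer and Selman (2015) and Anastos et al. (2025). The last step in the proof of Proposition 12 is a nodal domain argument in the spirit of van der Holst (1995).

## 9 Conclusions

A constant number of zero-one labels lets ordinary message passing learn structural representations on all graphs. The labels can be computed efficiently, or pooled over at an optimal exponential cost. Our proof gives $d=41002$, which improves on unique identifiers only asymptotically. We have not determined the best constant, and we do not know whether a single zero-one label suffices for the pooled representation of Theorem 16.

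## Appendix A. Proofs

### A.1 Two Elementary Lemmas

**Lemma 18.** Let $U$ be divided into parts, with $a(x,y)=g(\ell(x),\ell(y))$ for $x,y$ in different parts. Let $R$ be an equitable partition of $U$ on whose classes $\ell$ is constant. Then $R|_Q$ is equitable for each part $Q$, with
$$\deg(C\cap Q,C'\cap Q,\sigma)=\deg(C,C',\sigma)-|C'\setminus Q|\cdot[g(\ell(C),\ell(C'))=\sigma].$$

*Proof.* For $x\in C\cap Q$, every $y\in C'\setminus Q$ has $a(x,y)=g(\ell(C),\ell(C'))$. ∎

In particular, the lemma applies when the parts are the components of $(U,P)$ and $R$ refines $P$.

A *relation* of an instance is a nonempty set $\{(x,y)\in C\times C':a(x,y)=\sigma\}$, where $\sigma$ is an off-diagonal feature. Its matrix has constant row sums on $C$ and constant column sums on $C'$. The disparity graph is the union of the non-default relations.

**Lemma 19.** Consider a set of relations that links a set $\mathcal C$ of classes into a connected whole and involves no other class. Let $Q$ be a connected component of the graph they form on $\bigcup\mathcal C$. Then $|Q\cap C|/|C|$ is the same for all $C\in\mathcal C$.

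*Proof.* If a relation between $C$ and $C'$ has $e$ pairs, the number of its pairs inside $Q$ equals both $e|Q\cap C|/|C|$ and $e|Q\cap C'|/|C'|$. ∎

### A.2 Proof of Propositions 4 and 5

Suppose the trick uses $q$ values. Let $n=3\cdot2^q$ and $S=V$. For $0\le i\le q$, take the $n$-node union of cycles of length $3\cdot2^i$. Each graph is vertex-transitive, so equivariance forces a constant labeling. Two of these $q+1$ graphs get the same constant. Both are 2-regular, so they have the same 1-WL output. This proves Proposition 4.

For Proposition 5, take $q^3+1$ disjoint triangles. Two have the same triple of labels. Replace them by a hexagon that repeats this triple twice. Every node keeps its label and its unfolding tree, so the 1-WL output is unchanged. ∎

### A.3 Proof of Proposition 7

We prove the following by induction on $|U|$. Let $(U,P)$ and $(U',P')$ be resolved, with a bijection between their classes that preserves parameters. Then an isomorphism induces this bijection, and it can be chosen to send any given $u$ to any given $u'$ in the corresponding class.

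The case $|U|=1$ is immediate. Otherwise, the parameters determine the defaults, and which classes are joined by non-default relations. Let $\mathcal C$ be a maximal set of classes connected by such relations, and put $b=\min_{C\in\mathcal C}|C|$.

By Lemma 19, a component inside $\bigcup\mathcal C$ contains the same fraction of each class in $\mathcal C$. It is anchored, so this fraction is $1/b$. Hence there are exactly $b$ such components. By Lemma 18, their parameters are determined by those of $P$. The same holds in $U'$.

Match the components over corresponding sets $\mathcal C$, pairing the component of $u$ with that of $u'$. Apply the induction hypothesis to each pair. The union of the resulting maps is an isomorphism, since pairs in different components carry their default features.

This recursion takes polynomial time. It also builds a copy of the graph from the parameters. Applying the claim to two copies of one labeled graph shows that every stable class lies in one orbit. Conversely, automorphisms preserve stable classes. ∎

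### A.4 Proof of Proposition 12

For a class $C$, let $H_C$ be the space of vectors supported on $C$ with sum zero. If a near graph on $C$ is connected, the vectors $e_u-e_v$ of near pairs span $H_C$. We also use that every spectral projection of a symmetric matrix in $\mathcal A$ is a polynomial in that matrix, and so lies in $\mathcal A$.

**Step 1. Non-default relations have row and column sums at most $2\Delta^2$.**

Let $B=\Pi_CA_\sigma\Pi_{C'}$ be such a relation, with density $\beta\le1/2$ in $C\times C'$. Since $\{C,C'\}$ is not a move, one of its near graphs is connected. Transposing if necessary, assume it is the one on $C$.

The space $H_C$ is invariant under $BB^\top$. If $H_C\neq0$, let $s^2$ be the largest eigenvalue on it, and let $E$ be the corresponding spectral projection of $BB^\top$. Some near pair gives $h=E(e_u-e_v)\ne0$. Both $h$ and $B^\top h$ have at most $\Delta$ nonzero entries. A zero-one matrix with at most $\Delta$ rows and columns has norm at most $\Delta$. Thus
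$$s\|h\|=\|B^\top h\|\le\Delta\|h\|.$$

Put $B_0=B-\beta\mathbf 1_C\mathbf 1_{C'}^\top$. Then $B_0^\top$ kills $\mathbf 1_C$ and agrees with $B^\top$ on $H_C$, so $\|B_0\|\le\Delta$. Its rows and columns have squared norms $\beta(1-\beta)|C'|$ and $\beta(1-\beta)|C|$. Hence $\beta|C'|$ and $\beta|C|$ are at most $2\Delta^2$.

**Step 2. Adding one relation at a time.**

Classes of size at most $\Delta^{24}$ need no argument. Fix a class $C$ of size $N>\Delta^{24}$. From now on, "near" refers to $\{C,C\}$, whose near graph is connected.

Starting from $C$, add non-default relations one at a time, each touching a class already reached, until no more can be added. Let $G_i$ be the graph formed by the first $i$ relations on the reached classes. We show by induction that every connected component of $G_i$ meets $C$ in at most $\Delta$ nodes. For the last $i$ this proves the proposition. For $i=0$ it is trivial.

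Let $Q_1,\dots,Q_m$ be the connected components of $G_i$. Put $p_j=\mathbf 1_{Q_j\cap C}$ and $s_j=|Q_j\cap C|$. By Lemma 19, $Q_j$ contains a fraction $s_j/N$ of each reached class. In particular, $\theta=s_j/|Q_j|$ is positive and independent of $j$.

The Laplacian of $G_i$, with edges counted with multiplicity, lies in $\mathcal A$ because degrees are constant on classes. So does its kernel projection on the reached classes,
$$T=\sum_j\frac{\mathbf 1_{Q_j}\mathbf 1_{Q_j}^\top}{|Q_j|}.$$
Therefore $\mathcal A$ contains the averaging matrix
$$\Lambda_i=\theta^{-1}\Pi_CT\Pi_C=\sum_j\frac{p_jp_j^\top}{s_j}.$$

Assume $s_j\le\Delta$ for all $j$. Suppose first that $G_{i+1}$ is disconnected, and let $Q$ be one of its connected components. By Lemma 19, $Q\cap C$ is a nonempty proper subset of $C$. Some near pair therefore has $u\in Q$ and $v\notin Q$. The vector $\Lambda_{i+1}(e_u-e_v)$ is nonzero throughout $Q\cap C$, so $|Q\cap C|\le\Delta$. It remains to show that $G_{i+1}$ cannot be connected.

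**Step 3. A connected graph would have a localized second eigenvector.**

Suppose $G_{i+1}$ is connected. Let $B$ be the matrix of the new relation, transposed if necessary so that its rows lie in a class reached in $G_i$. Put $F=B+B^\top$ if its other class is also reached in $G_i$, and $F=BB^\top$ otherwise.

The numbers $w_{jk}=\mathbf 1_{Q_j}^\top F\mathbf 1_{Q_k}$ are nonnegative integers. They define a connected weighted graph on $\{1,\dots,m\}$. By Step 1, the entries of $F$ sum to at most $4\Delta^4\cdot\Delta^{25}$. Call this sum $\kappa N$, so that $\kappa\le4\Delta^5$. The row sums of $F$ are constant on classes, and hence
$$\sum_kw_{jk}=\kappa s_j\le4\Delta^6. \tag{1}$$

Define the symmetric matrix
$$L=\kappa\Lambda_i-\theta^{-2}\,\Pi_CTFT\,\Pi_C\in\mathcal A.$$
Its range lies in the span of the $p_j$. For $\varphi=\sum_j\varphi_jp_j$, equation (1) gives
$$\varphi^\top L\varphi=\sum_{j<k}w_{jk}(\varphi_j-\varphi_k)^2,\qquad\|\varphi\|^2=\sum_js_j\varphi_j^2 .$$

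Let $\lambda$ be the least positive eigenvalue of $L$. By connectivity, it is the minimum Rayleigh quotient over nonzero such $\varphi$ orthogonal to $\mathbf 1_C$. Its eigenspace lies in $H_C$. Projecting $e_u-e_v$ onto it, for a suitable near pair, gives an eigenvector $\varphi\ne0$ with at most $\Delta$ nonzero entries.

Let $Z_0=\{j:\varphi_j\ne0\}$. Let $Z_1$ and $Z_2$ be the sets of indices within distance one and two of $Z_0$. By (1), $|Z_2|\le25\Delta^{13}$. So the indices in $Z_2$ account for at most $25\Delta^{14}\le N/2$ nodes of $C$.

Scale $\varphi$ so that $\max_j|\varphi_j|=1$. A path of at most $\Delta$ edges leads from an index attaining this maximum to an index outside $Z_0$. By Cauchy–Schwarz, $\varphi^\top L\varphi\ge1/\Delta$. Since $\|\varphi\|^2\le\Delta$, we get $\lambda\ge\Delta^{-2}$.

We now construct two vectors with Rayleigh quotient below $\lambda$.

- The entrywise absolute value $|\varphi|$ has quotient at most $\lambda$. Choose $k\in Z_1\setminus Z_0$ and put $\psi_1=|\varphi|+\varepsilon p_k$. At $\varepsilon=0$, the derivative of $\psi_1^\top L\psi_1$ is $-2\sum_jw_{jk}|\varphi_j|<0$. The norm does not decrease. For small $\varepsilon>0$, the quotient is below $\lambda$.
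- Put $\psi_2=\sum_{j\notin Z_2}p_j$. By (1), $\psi_2^\top L\psi_2\le100\Delta^{19}$, while $\|\psi_2\|^2\ge N/2$. Its quotient is at most $200\Delta^{-5}<\Delta^{-2}\le\lambda$.

Their supports are disjoint and non-adjacent, so $\psi_1^\top\psi_2=\psi_1^\top L\psi_2=0$. Every nonzero vector in their span therefore has quotient below $\lambda$. One such vector is orthogonal to $\mathbf 1_C$, a contradiction. ∎

### A.5 Proof of Proposition 13

We treat each residue of $j$ modulo $100$ separately, using $400$ vectors for each. Fix a residue and consider only the levels $j\ge1$ in it. Classes at different levels count as different objects.

The *children* of $X\in\mathcal P_j$ are the classes of $\mathcal P_{j-100}$ inside $X$ if $j>100$, and the single nodes of $X$ otherwise. Since $25(24/25)^{100}<1/2$, every child has size at most $\sqrt{\Delta_j}$. When discussing $X$, we write $\Delta=\Delta_j\ge2^{40}$.

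**Step 1. Choosing private nodes, from the top down.**

Give each class at the highest level an arbitrary representative node. Suppose $X$ has representative $r(X)$. The child containing $r(X)$ inherits it as its representative. Every other child independently picks a uniformly random representative. These newly picked nodes are the *private nodes* of $X$.

Consider a test of $X$. The number of private nodes in its support is a sum of independent indicators, one for each child. Its mean is at least $(\Delta-\sqrt\Delta)/\sqrt\Delta=\sqrt\Delta-1$. By the Chernoff bound, the probability that some test of $X$ has fewer than $\sqrt\Delta/4$ private nodes in its support is at most
$$\Delta^{75}e^{-(\sqrt\Delta-1)/8}<1/2 .$$
Repeat the choice until this does not happen, and then continue with the children.

No node is private to two classes, because a representative is inherited all the way down. Also, every node of $X$ other than $r(X)$ is private to $X$ or to a descendant of $X$, because it ends as the representative of its own singleton.

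**Step 2. Choosing bits, from the bottom up.**

When we reach $X$, all its nodes already have their $400$ bits, except $r(X)$ and the private nodes of $X$. Give the private nodes independent uniform bits.

We use the Erdős–Littlewood–Offord inequality (Erdős, 1945). A linear combination of $k$ independent uniform bits with nonzero real coefficients takes any given value with probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$.

Call coordinate $i$ *good* for a test $f$ if $\langle f,c_i\rangle\ne0$ for both possible values of $c_i(r(X))$. Each coordinate fails to be good with probability at most $2\cdot2\Delta^{-1/4}$, independently of the others. So the probability that some test of $X$ has no good coordinate is at most
$$\Delta^{75}(4\Delta^{-1/4})^{400}=2^{800}\Delta^{-25}<1/2 .$$
Repeat until every test of $X$ has a good coordinate.

The only bits in $X$ that are assigned later are those of $r(X)$, so good coordinates stay good. Finally, give the highest representatives arbitrary bits. Each repeated choice takes at most two trials in expectation. ∎

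### A.6 Proof of Proposition 15

We prove by induction that every nonempty $U\subseteq V$ has four labelings $z_t:U\to\mathbb Z_4$, indexed by $t\in\mathbb Z_4$, with the following property. The four graphs induced on $U$ and labeled by $(\ell,z_t)$ are anchored, resolved and pairwise non-isomorphic. Call them the *versions* of $U$. If $|U|=1$, take $z_t=t$.

**Construction.** For $|U|\ge2$, take $g$ from Definition 14. *Link* distinct nodes $x,y\in U$ if $a(x,y)\ne g(\ell(x),\ell(y))$ or $a(y,x)\ne g(\ell(y),\ell(x))$. The link graph has at least two connected components, which we call *pieces*. By induction, each piece has four versions.

Sort the pieces into groups, one piece at a time. If a version of the current piece is isomorphic to a version in an existing group, put the piece in that group. Replace its four labelings by those of the group, transported along this isomorphism. Otherwise, start a new group. In the end, all pieces of a group have the same list of four versions up to isomorphism, and versions from different groups are non-isomorphic. Proposition 7 performs these comparisons in polynomial time.

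To define $z_t$, let the first group have $b$ pieces.

- If $b\le3$, give them versions $t,\dots,t+b-1$.
- If $b\ge4$, give one piece version $t$ and all others version $t+1$.

Apply the same rule to every other group, with $0$ in place of $t$. Call the isomorphism class of a labeled piece its *type*. Each type that occurs does so once or at least three times, and some type occurs once. The multiset of types is different for each $t$. An isomorphism preserving $\ell$ preserves links, so the four labeled graphs are pairwise non-isomorphic.

**The stable partition.** Fix $t$, and let $R$ be the stable partition of $U$ under $(\ell,z_t)$. Its restriction to a piece is equitable by Lemma 18. Conversely, the stable partitions of the pieces together form an equitable partition of $U$. Hence $R$ restricts to the stable partition of each piece.

Two pieces of the same type can be exchanged by an automorphism. They therefore meet the same classes of $R$ in the same numbers.

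Conversely, suppose two pieces meet a common class. The link graph is a union of relations of $R$. By Lemma 19, the two pieces meet the same classes in proportional numbers. Both are anchored, so these numbers are equal. By Lemma 18 the pieces have the same parameters and labels, and by Proposition 7 they have the same type. Thus every class of $R$ belongs to a single type.

**The components.** Between classes of different types, all pairs have the same feature. So there are no disparity edges between different types.

If a type occurs once, its classes are those of one piece. The disparity graph on them is that of the piece. Its components are anchored and resolved by induction, including when the piece is a single node.

If a type occurs $b\ge3$ times, then $g$ gives the feature of at least a fraction $(b-1)/b>1/2$ of the pairs between any two of its classes. So $g$ gives the defaults, and the components are the pieces themselves. These are anchored and resolved.

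There are at least two components, so $(U,R)$ is resolved. It is anchored because some type occurs once and that piece is anchored. The recursion visits fewer than $2n$ sets, so it takes polynomial time. ∎

### A.7 Proof of Theorem 8

**Step 1. The plan.**

Let $J\ge0$ be least with $n\le\Delta_J^{25}$. At level $J$ there is one instance, namely $V$ with its coarsest equitable partition. For $j=J,\dots,1$, do the following in each instance of level $j$.

1. While there is a $\Delta_j$-move $\{C,C'\}$, consider all pairs $u,v$ in the same one of these classes but in different connected components of its near graph. For each pair, record a test $f\in\mathcal A(e_u-e_v)$ that is supported in $C$ or in $C'$ and has more than $\Delta_j$ nonzero entries. Then split $C$ and $C'$ into the connected components of their near graphs, and pass to the coarsest equitable refinement.
2. When no move remains, the components of the instance become instances of level $j-1$.

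Let $\mathcal P_j$ consist of the classes of all instances of level $j$, before any of their moves. Each of these partitions refines the next. By Proposition 12 and induction, the classes of $\mathcal P_j$ have size at most $\Delta_j^{25}$.

A move at level $j$ that records a test inside $X\in\mathcal P_j$ splits a class inside $X$. There are fewer than $|X|$ such moves, and each records at most $\Delta_j^{50}$ tests. So $X$ receives at most $\Delta_j^{75}$ tests.

**Step 2. The labels.**

Take the vectors $c_1,\dots,c_{40000}$ from Proposition 13. The classes of $\mathcal P_0$ have size at most $2^{1000}$. Use $1000$ further bits to give distinct labels to the nodes within each of them. Let $c$ be the combined labeling and $R$ its stable partition.

We claim that, for every instance $(U,P)$ arising during the plan, $R|_U$ is equitable and refines $P$. This holds at the start. By Lemma 18, it is preserved when we pass to components.

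Now consider a move. The space of functions constant on the classes of $R|_U$ is invariant under every $A_\sigma$ and $\Pi_C$, and hence under $\mathcal A$. It contains each $c_i|_U$. If $u,v$ lie in one class of $R$ and $f=W(e_u-e_v)$ with $W\in\mathcal A$, then for every $i$,
$$\langle f,c_i\rangle=(W^\top c_i)(u)-(W^\top c_i)(v)=0 .$$
No recorded test has this property. So $R|_U$ refines the split. Being equitable, it also refines the coarsest equitable refinement of the split. This proves the claim.

By the claim and the last $1000$ bits, $R$ separates all nodes within each instance of level $0$.

**Step 3. Separability.**

Let $\ell(x)$ be the class of $x$ in $R$. Given $U$ with $|U|\ge2$, take the instance of least level that contains $U$.

If its level is $0$, then $\ell$ is injective on $U$, and the partition into single nodes satisfies Definition 14. Otherwise, $U$ meets at least two of the components into which this instance is divided. Features between those components are defaults, and by the claim they are functions of $\ell$. Thus $(\mathbf A,\ell)$ is separable.

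Take $z$ from Proposition 15. The labelings $(c,z)$ and $(\ell,z)$ have the same stable partition. So $(c,z)$ is resolving, and it has $d=41002$ bits.

**Running time.** There are fewer than $n$ moves in total. A basis of $\mathcal A(e_u-e_v)$ is found by repeatedly applying generators and keeping the linearly independent results. Each basis vector uses at most $n$ generators, so its entries have polynomial length.

To obtain a vector of maximal support in a projection of this space, add the projected basis vectors one at a time. At each addition, one of the coefficients $1,\dots,n+1$ causes no cancellation. Hence moves and tests can be found in polynomial time. Propositions 13 and 15 cover the remaining work. ∎

### A.8 Proof of Theorem 9 and Corollary 10

By Proposition 7, the value $\mathrm{WL}(\mathbf A^{(S)},c)$ for a resolving $c$ determines the isomorphism class of $(S,\mathbf A)$. Let $\rho$ return this class. Resolving labelings always exist by Theorem 8.

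For fixed $n$ and a finite feature set, there are finitely many labeled inputs. Choose a 1-WL-GNN that separates their values of $\mathrm{WL}$. On resolved inputs, $f$ is a function of its output, and an MLP interpolates this function on finitely many points. This proves Theorem 9.

Automorphisms preserve stable classes, so $D\le D_{\mathrm{WL}}$. For the other inequality, add a labeling with $D(\mathbf A)$ values that leaves no nontrivial automorphism to the node features. Then apply Theorem 8. By Proposition 7 the stable classes are orbits, and hence single nodes. ∎

### A.9 Proof of Theorem 16

Let $R,R'$ be the stable partitions of the two labeled graphs. Given a node $v'$ of $\mathbf A'$, choose a node $v$ of $\mathbf A$ that contributes the same element to $\mathrm{ID}$. Let $R_v,R'_{v'}$ be the stable partitions with these nodes marked.

There is a bijection between the classes of $R_v$ and $R'_{v'}$ that preserves parameters and labels and sends $\{v\}$ to $\{v'\}$. The 1-WL colors without the mark can be computed from these parameters and labels. So this bijection induces one between the classes of $R$ and $R'$, and $\mathrm{WL}(\mathbf A,c)=\mathrm{WL}(\mathbf A',c')$.

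Put $U_0=V$, and let $U_{i+1}$ be the component of $v$ in $(U_i,R|_{U_i})$. Define $U'_i$ in the same way from $v'$. We show by induction that $U_i$ and $U'_i$ are unions of corresponding classes of $R_v$ and $R'_{v'}$.

Suppose this holds for $i$. Then $R|_{U_i}$ and $R'|_{U'_i}$ have the same parameters, and hence the same defaults. The disparity graph of $(U_i,R|_{U_i})$ is a union of relations of $R_v$. Since $\{v\}$ is a whole class of $R_v$, Lemma 19 shows that $U_{i+1}$ is the union of all classes connected to $\{v\}$ by these relations. The same description holds for $U'_{i+1}$, which completes the induction.

Since $(\mathbf A,c)$ is resolved, the sets $U_i$ decrease strictly to $\{v\}$, and $(U_i,R|_{U_i})$ is anchored for $i\ge1$. The same therefore holds for the sets $U'_i$. Every instance in the recursive decomposition of $(\mathbf A',c')$ arises in this way for some $v'$. So $(\mathbf A',c')$ is resolved, and Proposition 7 gives an isomorphism.

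The function $\Gamma$ is permutation invariant. If $\Gamma(S,\mathbf A)=\Gamma(S',\mathbf A')$, take a resolving labeling $c$ of $\mathbf A^{(S)}$. Some labeling $c'$ of $\mathbf A'^{(S')}$ has the same value of $\mathrm{ID}$. By the first part, $(S,\mathbf A)\simeq(S',\mathbf A')$. ∎

### A.10 Proof of Proposition 17

We use two results of Cai et al. (1992) and Hella (1996). First, two graphs are $k$-WL equivalent if and only if Duplicator wins the bijective $k$-pebble game on them. Second, for some $\alpha>0$ and infinitely many $n$, Duplicator wins with $\lfloor\alpha n\rfloor$ pebbles on a pair of non-isomorphic $n$-node graphs. Take such a pair, and put $\gamma=\min(\alpha/2,1/5)$ and $s=\lfloor\gamma n\rfloor$.

The first $s$ rounds of a winning strategy give a bijection between the $s$-tuples of distinct nodes of the two graphs. Keeping these pebbles fixed, Duplicator still wins with $k$ more.

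Each permutation orbit in $\mathcal L$ is obtained by writing a fixed sequence of labels on an $s$-tuple and a fixed label everywhere else. Every labeling in the orbit arises from the same number of tuples. Corresponding tuples give $k$-WL equivalent labeled graphs. Hence the two multisets agree on each orbit, and so on $\mathcal L$.

Finally, let $\mathcal L$ be permutation closed with $|\mathcal L|\le2^{\gamma n}$, and take a labeling in it. If a union of its label classes has size $m$, then
$$|\mathcal L|\ge\binom nm\ge2^{\min(m,\,n-m)}.$$
If all label classes were smaller than $n/2$, some union would have size between $n/4$ and $3n/4$, contradicting $\gamma<1/4$. So the largest class has size $m\ge n/2$, and the inequality gives $n-m\le\gamma n$. ∎
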